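\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Additive measures of complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One task is robustly more complex than another if it is solved less accurately at every stake, down to zero. We find all numerical measures that respect this order and add up over independent tasks which must all be answered correctly. Tasks have finitely many states and arbitrary information costs. On the class of all tasks whose accuracy curve leaves a finite area above it, the measures are exactly the nonnegative combinations of two numbers: that area (total difficulty) and minus the logarithm of accuracy at zero stake (ex ante uncertainty). The same two numbers govern behavior. Both are strictly larger for one such task than for another if and only if some common, randomly drawn background task makes expected accuracy on the first strictly lower at every stake. On a larger class, which includes drift-diffusion tasks, an index that generalizes the noise-to-signal ratio takes the place of the area.

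\vspace{0.5\baselineskip}
\noindent\textsc{Keywords:} complexity, measurement, additivity, difficulty, ex ante uncertainty, effort.

\noindent\textsc{JEL codes:} D83, D91.
\end{abstract}

\section{Introduction}

Economists increasingly use complexity to explain mistakes, and to do so they need to attach a number to it. Many numbers have been proposed, including the willingness to pay to avoid a task \citep{Oprea2020}, the cost of handling it \citep{Oprea2024}, the noise in the evidence \citep{Goncalves2024}, and the agent's doubt about her own answer \citep{EnkeGraeber2023}. There is little theory to say which of them should be used, or how many different things they can be measuring.

Measures that rely on accuracy face a further problem: the ranking of two tasks may flip when the reward changes. \citet{BT2025} respond by calling task A more complex than task B only if expected accuracy is lower in A at every reward. They characterize this order for binary tasks whose information costs are multiples of one symmetric function, and show that it depends on difficulty and on ex ante uncertainty. The order is incomplete, and they offer it as a requirement that any sensible definition of complexity has to meet. This leaves the main question open: which definitions meet it, and how should we rank two tasks whose accuracy curves cross?

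We answer this question for definitions that respect the way tasks are put together. Suppose that two independent tasks are combined into an exam, which is passed only if both answers are correct. We call a real-valued index an \emph{additive measure} if it agrees with the robust order, taken over all nonnegative stakes, and if the index of the exam is the sum of the indices of its parts. Tasks may have any finite number of states and any information costs, and the agent may switch between the parts of an exam as she learns.

Our first main result classifies these measures (Theorem \ref{T:measures}). Plot expected accuracy against the stake, measured in utility. Let the \emph{total difficulty} $D$ be the area between this curve and one, and let the \emph{ex ante uncertainty} $U$ be minus the logarithm of its intercept. On the class of all tasks with finite $D$, the additive measures are exactly
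$$\alpha D+\beta U,\qquad \alpha,\beta\geq0.$$
No continuity is assumed. Thus, although the robust order compares entire curves, only two of their features can enter a measure. The two dimensions that Bronnikov and Tsakas found in a two-parameter family reappear in a model without parameters, and there is no third one. Additivity can be replaced by two ordinal conditions: a common part does not affect a comparison, and no difference is infinitesimal. If the ranking also respects strict robust comparisons and does not depend on the unit of cost, then \emph{exactly one} complete ranking remains, namely the ranking by $D$ (Corollary \ref{C:unique}).

Our second main result shows that the two numbers can be seen in behavior, without any axioms (Theorem \ref{T:context}). Take two tasks with finite $D$, whose accuracy curves may cross any number of times. Then A has strictly higher $D$ and strictly higher $U$ than B if and only if there is a randomly drawn background task which, when appended to each of them, makes expected accuracy with A strictly lower at every stake. So whenever all nonzero additive measures strictly agree on a pair, there is a context in which the robust criterion itself delivers their verdict.

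Sequential sampling models have infinite $D$, because their error rate is asymptotically proportional to the reciprocal of the stake. On the class of tasks for which the stake times the error rate has a finite limit, the additive measures are exactly the nonnegative combinations of that limit and $U$ (Theorem \ref{T:noise}). In the drift-diffusion model, the limit is proportional to the squared noise-to-signal ratio. Hence the cost of a sure solution and the noise-to-signal ratio, two competing definitions of complexity, follow from the same two requirements on different domains. Finally, we show that $D$ is the common limit of effort and of willingness to pay at high stakes, and that it is the stake per question at which long exams start being solved (Propositions \ref{P:effort} and \ref{P:long}).

Three strands of literature are relevant. The first is on measuring complexity, and is surveyed by \citet{Oprea2024}. \citet{GabaixGraeber2024} derive the complexity of a task from that of its components through a cognitive production function, whereas we do not specify a technology. \citet{Chambers2026} compare value, randomness and confidence as measures of difficulty when information is exogenous. The idea of recovering attention costs by integrating performance over incentives is due to \citet{Caplin2020}; see also \citet{DewanNeligh2020}. \citet{Wu2026} use the area under an accuracy--budget curve to define complexity for language models. What we add is that $D$ and $U$ exhaust the possibilities.

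The second strand supplies the form of our questions. \citet{Pomatto2020} show that independent noise can turn a higher mean into stochastic dominance. \citet{Mu2024} classify the statistics that are monotone in stochastic dominance and additive over independent sums, and \citet{FritzMuTamuz2020} show that only the mean survives on integrable random variables. See \citet{Whitmeyer2026} for several dimensions, and \citet{Fritz2017} for the general link between additive indices, repetition and catalysts. We borrow from this work the devices of comparing many copies, smoothing with a diffuse background, and using heavy tails to rule out indices. An accuracy curve is formally a distribution function with mean $D$, but these theorems do not apply to it. Forming an exam is not convolution. It involves an adaptive optimization, whose outcome is not even determined by the curves of the parts (Remark \ref{R:curves}).

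The third strand consists of direct sum and direct product theorems in query complexity \citep{BenDavidBlais2025,Suruga2026,Queries2026}. These study the cost of solving many copies of a problem, and the last two identify the cost per copy in terms of the expected cost of an error-free solution. Proposition \ref{P:long} is the counterpart of those results in our model. It serves only to interpret $D$, and our theorems do not rely on it.

Section \ref{S:measures} presents the model and the classification. Section \ref{S:context} compares tasks in the presence of a background. Section \ref{S:effort} turns to noisy evidence and effort. All proofs are in the Appendix.

\section{Measures of subjective complexity}\label{S:measures}

An agent must guess a state from a finite set $\Theta$. A \emph{task} specifies what she can do before guessing. It has a set of nodes, one of which is initial. Each node $z$ carries a belief $q_z\in\Delta(\Theta)$ and a possibly empty menu of signals. A signal has a cost $k\in[0,\infty)$ and leads to a random node, drawn from a finitely supported distribution under which the expected belief is $q_z$. A \emph{plan} $\sigma$ is a finite decision tree that says which signals to acquire and when to stop. We write $C(\sigma)$ for its expected total cost. If the agent stops at $z$, her best guess is correct with probability $m(z):=\max_\theta q_z(\theta)$.

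This description covers an arbitrary cost function over experiments, where one signal is chosen at the initial node, as well as repeated sampling and query algorithms. It also covers uniformly posterior separable costs \citep{Caplin2022}. There, nodes are beliefs, every finitely supported mean-preserving signal is available, and moving from $q$ to a random $q'$ costs $\E(c(q'))-c(q)$ for a convex function $c$. Expected costs then telescope along a plan, so the problem is the same as the static one. The tasks of \citet{BT2025} are of this kind, with two states and cost function $\kappa c$, where $c$ is symmetric and strictly convex.

The \emph{stake} $u\geq0$ is the utility gain from a correct guess. The value of task $A$ is
\begin{equation}
V_A(u):=\sup_\sigma\bigl(u\,\E_\sigma(m)-C(\sigma)\bigr).
\end{equation}
This function is convex, and the expected accuracy of any optimal plan is a subgradient of it. We therefore define the \emph{accuracy curve} $F_A$ as the right derivative of $V_A$. This convention only resolves ties, which matter at countably many stakes at most. The curve is nondecreasing and right-continuous, with values in $[1/|\Theta|,1]$, and $V_A(u)=\int_0^uF_A$.

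\begin{definition}[\citealp{BT2025}]
Task $A$ is \textbf{\textit{robustly more complex}} than task $B$, written $A\succeq B$, if $F_A(u)\leq F_B(u)$ for all $u\geq0$.
\end{definition}

We write $\succ$ for the strict part. Bronnikov and Tsakas also allow for an intrinsic incentive $w\geq0$, which confines the stakes to $[w,\infty)$ and gives an order $\succeq_w$. Our $\succeq$ is their $\succeq_0$, so it consists of the comparisons that hold for every $w$.

The \emph{exam} $A\wedge B$ asks the agent to guess the independent states of both $A$ and $B$. Its nodes are pairs of nodes, its beliefs are product beliefs, and at each node the agent may acquire any signal available in either part, at its original cost. Hence $m(z,z')=m(z)m(z')$. An exam is itself a task, and $\wedge$ is associative and commutative up to relabeling. We call the parts of an exam its \emph{questions}, and write $A^n$ for the exam with $n$ independent copies of $A$.

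\begin{definition}
Let $\mathcal{D}$ be a class of tasks that is closed under $\wedge$. A function $\Phi:\mathcal{D}\to\mathbb{R}$ is an \textbf{\textit{additive measure}} if, for all $A,B\in\mathcal{D}$,
$$A\succeq B\ \Rightarrow\ \Phi(A)\geq\Phi(B),\qquad\text{and}\qquad\Phi(A\wedge B)=\Phi(A)+\Phi(B).$$
\end{definition}

Let $L_A(u):=u-V_A(u)$ be the agent's loss relative to being told the answer. Define \emph{total difficulty} and \emph{ex ante uncertainty} by
\begin{equation}
D(A):=\int_0^\infty\bigl(1-F_A(u)\bigr)du=\lim_{u\to\infty}L_A(u),\qquad U(A):=-\log F_A(0).
\end{equation}
Both are shown in Figure \ref{F:curves}. Under a posterior separable cost with continuous and strictly convex $c$, the number $D$ is the cost of learning the state, and $U=-\log\max_\theta p(\theta)$ is the min-entropy of the prior $p$. For the task $(\phi,\kappa)$ of Bronnikov and Tsakas, whose less likely state has probability $\phi/2$, this gives $D=\kappa\bigl(c(0)-c(\phi/2)\bigr)$ and $U=-\log(1-\phi/2)$.

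\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[xscale=1.15,yscale=7]
\fill[blue!12] (0,1) -- plot[domain=0:8,samples=60] (\x,{1/(1+exp(-\x))}) -- (8,1) -- cycle;
\draw[->] (0,0.42) -- (8.4,0.42) node[below] {\footnotesize stake};
\draw[->] (0,0.42) -- (0,1.07) node[above] {\footnotesize accuracy};
\draw[dotted] (8,1) -- (0,1) node[left] {\footnotesize $1$};
\draw[blue,thick] plot[domain=0:8,samples=60] (\x,{1/(1+exp(-\x))});
\draw[red,thick] (0,0.9) -- plot[domain=4.394:8,samples=30] (\x,{1/(1+exp(-\x/2))});
\node[left] at (0,0.5) {\footnotesize $e^{-U(A)}$};
\node at (0.55,0.82) {\footnotesize $D(A)$};
\node[blue] at (1.4,0.7) {\footnotesize $F_A$};
\node[red] at (5.3,0.87) {\footnotesize $F_B$};
\end{tikzpicture}
\end{center}
\vspace{-\baselineskip}
\caption{\footnotesize Two binary tasks with Shannon costs. Task $A$ has a uniform prior and $\kappa=1$. Task $B$ has prior $(0.9,0.1)$ and $\kappa=2$. The shaded area is $D(A)$. The curves cross, so the robust order does not rank the tasks.}
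\label{F:curves}
\end{figure}

Let $\T$ be the class of all tasks with $D<\infty$. For $N\geq2$, let $\T_N\subseteq\T$ consist of the exams with one or more questions, each of which has at most $N$ states and a uniformly posterior separable cost with continuous, symmetric and convex $c$. The function $c$ may differ across questions and need not be strictly convex.

\begin{proposition}\label{P:additive}
For all tasks $A,B$ and all $u>0$,
\begin{equation}\label{E:sandwich}
L_A(u)+L_B(u)-\frac{L_A(u)L_B(u)}{u}\ \leq\ L_{A\wedge B}(u)\ \leq\ L_A(u)+L_B(u),
\end{equation}
and $U(A\wedge B)=U(A)+U(B)$. In particular, $\T$ is closed under $\wedge$, and $D$ and $U$ are additive measures on it.
\end{proposition}

Our first main result says that these two measures generate all others.

\begin{theorem}\label{T:measures}
Let $\mathcal{D}=\T$, or $\mathcal{D}=\T_N$ for some $N\geq2$. For a function $\Phi:\mathcal{D}\to\mathbb{R}$, the following are equivalent:
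\begin{itemize}
\item[(i)] $\Phi$ is an additive measure.
\item[(ii)] There are $\alpha,\beta\geq0$ such that $\Phi=\alpha D+\beta U$.
\end{itemize}
\end{theorem}

The idea is as follows. A measure depends only on the accuracy curve, so any task can be replaced by a twin with the same curve in which adapting to news is useless. In an exam with $n$ copies of the twin, partial effort is almost worthless, because accuracies are multiplied. The agent essentially guesses, with success probability about $e^{-nU}$, or solves everything, at cost about $nD$. This lets us bracket the exam between all-or-nothing tasks, on which an additive measure must be linear. The bracketing fails at very high stakes, where the twin may still produce rare errors. We show that a measure which gave any extra weight to these errors would have to be infinite on some task.

The theorem needs the measure to be defined on the whole class. It does not classify indices that are defined only for multiples of one fixed cost function.

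Many applications require a ranking rather than a number. Let $\succeq^*$ be a complete and transitive relation on $\T$, and let $\lambda A$ denote task $A$ with all costs multiplied by $\lambda>0$. Consider the following conditions, each imposed on all tasks in $\T$:
\begin{itemize}
\item[(R1)] \emph{Robustness:} $A\succeq B$ implies $A\succeq^*B$, and $A\succ B$ implies $A\succ^*B$.
\item[(R2)] \emph{Independence:} $A\succeq^*B$ if and only if $A\wedge Z\succeq^*B\wedge Z$.
\item[(R3)] \emph{Archimedean property:} if $A\succ^*B$, then for all $Z,Z'$ there is some $n$ with $A^n\wedge Z\succeq^*B^n\wedge Z'$.
\item[(R4)] \emph{Unit invariance:} $A\succeq^*B$ implies $\lambda A\succeq^*\lambda B$ for all $\lambda>0$.
\end{itemize}
The last condition says that an agent who finds everything twice as tiring ranks tasks in the same way.

\begin{corollary}\label{C:unique}
A complete and transitive relation on $\T$ satisfies (R1)--(R3) if and only if it is represented by $D+\beta U$ for some $\beta\geq0$. It satisfies (R1)--(R4) if and only if it is represented by $D$.
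\end{corollary}

Under these conditions, the analyst who faces crossing curves should not choose one stake. She should integrate the error rate over all stakes, giving equal weight to each unit of utility.

\begin{remark}\label{R:curves}
The curve of an exam is not determined by the curves of its questions. Let $A$ have two equally likely states, which can be learned at cost $1$. Let $A'$ have four equally likely states. A free signal, available once, reveals the state with probability $1/3$ and otherwise reveals nothing, after which the state can be learned at cost $3/2$. Both tasks have value $\max\{u/2,u-1\}$. Accuracy in $A\wedge A$ jumps from $1/4$ to $1$ at $u=8/3$. Accuracy in $A'\wedge A$ jumps from $1/4$ to $5/12$ at $u=2$, and to $1$ at $u=20/7$. So the two exams are not even ranked by $\succeq$.
\end{remark}

\section{Subjective complexity in context}\label{S:context}

A task is seldom met in isolation. A \emph{context} is a random task $Z$ with values in $\T$, which is drawn and shown to the agent before she starts working. We require the accuracies of $Z$, and of the exams that it forms with the tasks under comparison, to be measurable functions of the draw. Our second main result determines when some context produces a strict robust comparison.

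\begin{theorem}\label{T:context}
For any $A,B\in\T$, the following are equivalent:
\begin{itemize}
\item[(i)] There is a context $Z$ such that $\E\bigl(F_{A\wedge Z}(u)\bigr)<\E\bigl(F_{B\wedge Z}(u)\bigr)$ for all $u\geq0$.
\item[(ii)] $D(A)>D(B)$ and $U(A)>U(B)$.
\end{itemize}
Moreover, the context in (i) can be chosen with values in $\T_2$.
\end{theorem}

By Theorem \ref{T:measures}, condition (ii) says that every nonzero additive measure on $\T$ ranks $A$ strictly above $B$. Condition (i) is ordinal in the stakes, so it can be stated without knowing the agent's utility for money. It also holds whatever her intrinsic incentive for passing the exam may be.

For the tasks in Figure \ref{F:curves}, we have $D(A)\approx0.69>0.65\approx D(B)$ and $U(A)\approx0.69>0.11\approx U(B)$. On its own, $A$ is solved more accurately than $B$ at every stake above $\log 9$. In a suitable context, it is solved less accurately at every stake. In particular, a weakly higher $\kappa$, which Bronnikov and Tsakas show to be necessary for higher complexity among their non-trivial tasks, is no longer necessary once a background is present.

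The context that we construct is an all-or-nothing exam. It can be solved at a random cost $R$, or guessed with a probability proportional to $1/R$. When $R$ exceeds the stake, the agent guesses the background. The effective stake on the original task is then small, and the task with higher $U$ is answered less accurately. When $R$ is somewhat below the stake, she must decide whether the whole exam is worth completing. On average over $R$, she gives up more often on the task with higher $D$. When $R$ is far below the stake, the comparison may go either way. We choose the distribution of $R$ so diffuse that the first two effects outweigh the third at every stake.

\begin{remark}
Low stakes are indispensable for Theorem \ref{T:measures}. If $w>0$, an additive measure on $\T$ that also respects $\succeq_w$ is identically zero. Indeed, it equals $\alpha D+\beta U$, and it must vanish on a task that has $D,U>0$ but is solved perfectly at stake $w$. This does not put $D$ and $U$ beyond the reach of an analyst with a motivated subject. If $S$ is a background that can be solved at cost $d$ or guessed with probability $\varepsilon$, then $F_{A\wedge S}(u)=\varepsilon F_A(\varepsilon u)$ for all $u<d$ (Lemma \ref{L:plain}). Such backgrounds reveal the part of the curve below $w$.
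\end{remark}

\section{Subjective complexity, noise and effort}\label{S:effort}

When evidence is noisy, certainty may be infinitely expensive. Let $\mathcal{N}$ be the class of all tasks for which the \emph{noise index}
\begin{equation}
\nu(A):=\lim_{u\to\infty}u\bigl(1-F_A(u)\bigr)
\end{equation}
exists and is finite. Every task in $\T$ belongs to $\mathcal{N}$ and has $\nu=0$, because $1-F_A$ is then nonincreasing and integrable.

The leading example with $\nu>0$ is the drift-diffusion model. The agent has a full-support prior and pays $k$ per unit of time to observe a Brownian motion with drift $\pm\mu$ and volatility $\varsigma$. As shown by \citet{MorrisStrack2019}, this amounts to the posterior separable cost
$$c(q)=\frac{k\varsigma^2}{2\mu^2}\,(2q-1)\log\frac{q}{1-q},\qquad 0<q<1.$$
At large stakes, accuracy solves $c'(F)=u$, which gives $\nu=k\varsigma^2/(2\mu^2)$.

\begin{theorem}\label{T:noise}
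The class $\mathcal{N}$ is closed under $\wedge$. A function $\Phi:\mathcal{N}\to\mathbb{R}$ is an additive measure if and only if $\Phi=\alpha\nu+\beta U$ for some $\alpha,\beta\geq0$.
\end{theorem}

For a given prior and cost of time, $\nu$ orders drift-diffusion tasks by their noise-to-signal ratio, as in \citet{Goncalves2024}. The theorem gives this order an axiomatic basis, and extends it to tasks that involve no diffusion.

Let us now turn to effort, that is, the expected information cost $H_A(u):=uF_A(u)-V_A(u)$ that the agent chooses to incur. Note also that $L_A(u)$ is her willingness to pay, in utility, to have the task solved for her.

\begin{proposition}\label{P:effort}
For every $A\in\T$, both $H_A(u)$ and $L_A(u)$ converge to $D(A)$ as $u\to\infty$. If $A,B\in\T$ and $A\succ B$, then $H_A(u)>H_B(u)$ for all sufficiently large $u$.
\end{proposition}

So the belief-based measure selected by Corollary \ref{C:unique} agrees with two direct metrics at high stakes. The proposition also locates the source of the reversal in \citet[Theorem 2]{BT2025}, where a strictly more complex task induces less effort at every reward. Within $\T$, this can only happen when an intrinsic incentive hides a range of low stakes at which the accuracy ranking is the opposite.

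Finally, $D$ can be read off long exams.

\begin{proposition}\label{P:long}
Let $A\in\T$ and $r>0$. As $n\to\infty$, the accuracy $F_{A^n}(nr)$ converges to $0$ if $r<D(A)$, and to $1$ if $r>D(A)$.
\end{proposition}

By taking $r$ between the two thresholds, we see that $D(A)>D(B)$ implies $F_{A^n}\leq F_{B^n}+o(1)$ uniformly over all stakes. In this approximate sense, repetition alone makes the ranking by $D$ robust.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

We use two standard facts.

\emph{Verification.} Fix a stake $u$. Suppose that a function $\Psi$ on the nodes of a task satisfies $\Psi(z)\geq um(z)$, and $\Psi(z)\geq\E(\Psi(z'))-k$ for every signal available at $z$. By induction on the depth of a plan, $\Psi(z)$ is at least the value $V^z(u)$ of the task started at $z$. The function $z\mapsto V^z(u)$ itself satisfies both inequalities.

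\emph{Envelope.} Suppose that an objective is affine in $u$, with a continuous slope and an upper semicontinuous intercept, and that the choice can be confined to a compact set for bounded $u$. Then the slope at any maximizer is a subgradient of the value, and the right derivative of the value is the largest such slope.

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:additive}}}]
Since $0\leq V^z(u)\leq u$, the function $\Psi(z,z'):=V_A^z(u)V_B^{z'}(u)/u$ satisfies the verification inequalities for $A\wedge B$. Hence
\begin{equation}\label{E:product}
V_{A\wedge B}(u)\leq V_A(u)V_B(u)/u,
\end{equation}
which is the first inequality in (\ref{E:sandwich}). Running separate plans with accuracies $a$ and $a'$ adds their costs and yields accuracy $aa'\geq a+a'-1$. This gives the second inequality. Letting $u\to\infty$ shows that $D$ is additive on $\T$.

Dividing (\ref{E:product}) by $u$ and letting $u\downarrow0$ gives $F_{A\wedge B}(0)\leq F_A(0)F_B(0)$. Conversely, a plan for $A$ that is within $t^2$ of optimal at stake $t>0$ has accuracy at least $F_A(0)-t$ and cost at most $t+t^2$. The same holds for $B$. Running both plans and letting $t\downarrow0$ gives $V_{A\wedge B}(u)\geq uF_A(0)F_B(0)$ for every $u$. So $U$ is additive. Both $D$ and $U$ clearly respect $\succeq$.
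\end{proof}

The remaining proofs use a special family of tasks. A \emph{plain question} has a uniform prior on $N\geq2$ states and the posterior separable cost $c(q)=K(\max_\theta q(\theta))$. Here $K:[0,1]\to[0,\infty]$ is continuous, convex, nondecreasing, finite on $[0,1)$, and zero on $[0,1/N]$. Its nodes are the beliefs at which $c$ is finite. A \emph{plain exam} consists of one or more plain questions. If $K(1)<\infty$, the question belongs to $\T_N$.

\begin{lemma}\label{L:plain}
The following hold.
\begin{itemize}
\item[(a)] If $Z$ is a plain exam with cost functions $K_1,\dots,K_r$, then
\begin{equation}\label{E:plain}
V_Z(u)=\max_{a\in[0,1]^r}\Bigl(u\prod_ia_i-\sum_iK_i(a_i)\Bigr),
\end{equation}
and $F_Z(u)$ is the largest value of $\prod_ia_i$ among the maximizers. For any task $X$, with $\sigma$ ranging over the plans for $X$,
\begin{equation}\label{E:last}
V_{X\wedge Z}(u)=\sup_\sigma\Bigl(\E_\sigma\bigl(V_Z(um)\bigr)-C(\sigma)\Bigr).
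\end{equation}
\item[(b)] Every nondecreasing right-continuous $F:[0,\infty)\to[1/N,1]$ with limit $1$ is the accuracy curve of the plain question with $N$ states and $K(a):=\int_0^\infty(a-F(t))^+dt$.
\item[(c)] If $Z=Z_1\wedge\dots\wedge Z_r$ for plain exams $Z_i$, then $F_Z(u)\leq\prod_iF_{Z_i}(u)$. Moreover, $F_Z(u)\geq\prod_iF_{Z_i}(t)$ whenever $0\leq t<uF_Z(u)$.
\item[(d)] For all $d,h>0$ there is a plain exam $S(d,h)\in\T_2$ with value $\max\{e^{-h}u,u-d\}$. For every plain exam $Z$,
\begin{equation}\label{E:aon}
V_{Z\wedge S(d,h)}(u)=\max\bigl\{V_Z(e^{-h}u),\,V_Z(u)-d\bigr\}.
\end{equation}
The exams $S(d,h)^n$ and $S(nd,nh)$ have the same accuracy curve.
\end{itemize}
\end{lemma}

The accuracy of $S(d,h)$ is $e^{-h}$ below the stake $d/(1-e^{-h})$, and $1$ from there on. Thus it has $D=d$ and $U=h$.

\begin{proof}[\textbf{\textup{Proof of Lemma \ref{L:plain}}}]
(a) Let $v(u)$ be the right side of (\ref{E:plain}). Let $W^z$ be the right side of (\ref{E:last}) with $v$ in place of $V_Z$ and with $X$ started at $z$. The function $\Psi(z,q_1,\dots,q_r):=W^z+\sum_ic_i(q_i)$ satisfies the verification inequalities for $X\wedge Z$. The one for stopping follows from $W^z\geq v(um(z))$. The one for signals in $X$ holds because $W^z$ is a value function. The one for signals in $Z$ holds with equality. Each $c_i$ vanishes at the prior, so $V_{X\wedge Z}(u)$ is at most $W^z$ at the initial node $z$.

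Conversely, the agent can follow any plan for $X$, and then take a maximizer $a$ for $v(um)$. We may assume $a_i\geq1/N_i$, where $N_i$ is the number of states of question $i$. In that question she acquires the symmetric signal whose posteriors put probability $a_i$ on one state and spread the rest evenly. It costs $K_i(a_i)$, which proves equality. Taking for $X$ a task with one state and no signals gives $V_Z=v$. The claim about $F_Z$ is the envelope fact.

(b) The function $K$ has the required properties. We have $ua-K(a)\leq ua-\int_0^u(a-F)=\int_0^uF$, with equality at $a=F(u)$. Now apply (a).

(c) Take a maximizer in (\ref{E:plain}) with product $F_Z(u)$, and let $x_i$ be the product of its coordinates in $Z_i$. These coordinates solve the problem for $Z_i$ at the stake $y_i:=u\prod_{j\neq i}x_j\in[uF_Z(u),u]$. So $x_i$ is a subgradient of $V_{Z_i}$ at $y_i$. Hence $x_i\leq F_{Z_i}(u)$, and $x_i\geq F_{Z_i}(t)$ for all $t<y_i$.

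(d) Let $S$ be any plain exam with value $\max\{e^{-h}u,u-d\}$. Maximizing first over the coordinates of $S$ in (\ref{E:plain}) gives (\ref{E:aon}). By iteration, and by convexity in $i$,
$$V_{S^n}(u)=\max_{0\leq i\leq n}\bigl(e^{-(n-i)h}u-id\bigr)=\max\{e^{-nh}u,\,u-nd\}.$$
For $h\leq\log2$, part (b) provides a binary question $S(d,h)$. For larger $h$, use $S(d/n,h/n)^n$ with $n$ large.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:measures}}}]
Proposition \ref{P:additive} gives $(ii)\Rightarrow(i)$. Conversely, let $\Phi$ be an additive measure. Tasks with the same curve have the same value of $\Phi$. Let $O$ be the binary plain question with $F_O\equiv1$. Then $O\wedge O$ has the same curve, so $\Phi(O)=0$. Every task $A$ satisfies $A\succeq O$, so $\Phi\geq0$.

\medskip\noindent\textsc{Step 1: All-or-nothing exams.} Put $\psi(d,h):=\Phi(S(d,h))$. By Lemma \ref{L:plain}(d), $\psi(nd,nh)=n\psi(d,h)$, and the value of $S(nd,nh)\wedge S(nd',nh')$ is
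$$\max\bigl\{e^{-n(h+h')}u,\ \ e^{-nh}u-nd',\ \ e^{-nh'}u-nd,\ \ u-n(d+d')\bigr\}.$$
For large $n$, the two middle terms are negative when $u\leq2n(d+d')$. For larger $u$, they are at most $u/2\leq u-n(d+d')$. So they can be dropped, and we obtain $\psi(d+d',h+h')=\psi(d,h)+\psi(d',h')$. A nonnegative additive function on $(0,\infty)^2$ is linear with nonnegative coefficients. Thus $\psi(d,h)=\alpha d+\beta h$ for some $\alpha,\beta\geq0$.

\medskip\noindent\textsc{Step 2: Reduction to plain questions.} By Lemma \ref{L:plain}(b), every task in $\T$ has the same curve as a plain question in $\T$. Likewise, every question of an exam in $\T_N$ has the same curve as a plain question in $\T_N$. Since $\Phi$, $D$ and $U$ are additive, it suffices to prove the formula for a question $P\in\mathcal{D}$ built as in Lemma \ref{L:plain}(b). Write $D:=D(P)$ and $U:=U(P)$. If $U=0$, then $F_P\equiv1$ and we are done. So let $U>0$, which implies $D>0$ by right-continuity. The cost function of $P$ satisfies $K(1)=D$, and $K(a)>0$ for $a>e^{-U}$.

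\medskip\noindent\textsc{Step 3: Lower bound.} Fix $0<d<d'<D$ and $0<h<U$. Choose $a^*<1$ with $K(a^*)>d'$. Let $u\leq nd'$, let $a$ be a maximizer in (\ref{E:plain}) for $P^n$, and let $\bar a$ be the average of its coordinates. The value is nonnegative. So convexity of $K$ and the inequality of arithmetic and geometric means give
$$nK(\bar a)\leq\sum_iK(a_i)\leq u\prod_ia_i\leq nd'\bar a^{\,n}.$$
It follows that $\bar a<a^*$, and then that $K(\bar a)\leq d'(a^*)^n$. For large $n$, this is smaller than $K(e^{-h})$, so $\bar a<e^{-h}$. Therefore $F_{P^n}(u)\leq e^{-nh}$ for all $u\leq nd'$. For large $n$, the exam $S(nd,nh)$ has accuracy $1$ at all $u\geq nd'$. Hence $P^n\succeq S(nd,nh)$, and $\Phi(P)\geq\alpha d+\beta h$. Letting $d\uparrow D$ and $h\uparrow U$ gives $\Phi(P)\geq\alpha D+\beta U$.

\medskip\noindent\textsc{Step 4: A uniform bound.} We claim that there are $\delta>0$ and $\bar\Phi<\infty$ such that $\Phi(T)\leq\bar\Phi$ for every binary plain question $T\in\T_2$ with $D(T)\leq\delta$. Otherwise, there are such questions $T_1,T_2,\dots$ with $D(T_i)\leq2^{-i}$ and $\Phi(T_i)\geq i$. The function $F:=\inf_iF_{T_i}$ is nondecreasing and upper semicontinuous, hence right-continuous. It satisfies $F\geq1/2$ and $\int_0^\infty(1-F)\leq\sum_iD(T_i)\leq1$. By Lemma \ref{L:plain}(b), it is the curve of some $T\in\T_2$. Then $T\succeq T_i$, so $\Phi(T)\geq i$ for every $i$, a contradiction.

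\medskip\noindent\textsc{Step 5: Upper bound.} Fix $d>D$ and a positive integer $r$, and put $\lambda:=(1-D/d)/2$. For $u_0$ large enough,
$$F_T(u):=F_P\bigl(\lambda\max\{u,u_0\}\bigr)^r$$
defines a binary plain question $T$ with $D(T)\leq\delta$. Indeed, as $u_0\to\infty$, we have $F_T(0)\to1$ and
$$D(T)\leq ru_0\bigl(1-F_P(\lambda u_0)\bigr)+r\int_{u_0}^\infty\bigl(1-F_P(\lambda u)\bigr)du\to0.$$
Take $n=rj$ with $nd\geq u_0$, and let $Z:=S(nd,nU)\wedge T^j$. We show that $Z\succeq P^n$.

If $u<nd$, then Lemma \ref{L:plain}(c) gives $F_Z(u)\leq e^{-nU}=F_{P^n}(0)\leq F_{P^n}(u)$. If $u\geq nd$, then $uF_{P^n}(u)\geq V_{P^n}(u)\geq u-nD>\lambda u$. So both parts of Lemma \ref{L:plain}(c) apply, and
$$F_{P^n}(u)\geq F_P(\lambda u)^n=F_T(u)^j\geq F_Z(u).$$
Thus $n\Phi(P)\leq\Phi(Z)\leq n(\alpha d+\beta U)+j\bar\Phi$, that is, $\Phi(P)\leq\alpha d+\beta U+\bar\Phi/r$. Letting $r\to\infty$ and $d\downarrow D$ completes the proof.
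\end{proof}

\begin{proof}[\textbf{\textup{Proof of Corollary \ref{C:unique}}}]
We use the representation theorem for closed extensive structures \citep[Chapter 3, Theorem 1]{Krantz1971}. In the form needed here, it concerns a complete and transitive relation on a set with a binary operation that is associative and commutative up to indifference. It states that (R2) and (R3) hold if and only if the relation has a real-valued representation that is additive over the operation.

Assume (R1)--(R3). By (R1), tasks with the same curve are indifferent, so the theorem applies, and the representation respects $\succeq$. By Theorem \ref{T:measures}, it equals $\alpha D+\beta U$. Since $S(2,1)\succ S(1,1)$, we have $\alpha>0$, and we normalize $\alpha=1$. Conversely, $D+\beta U$ satisfies (R1)--(R3), because $A\succ B$ implies $D(A)>D(B)$ by right-continuity.

Finally, $F_{\lambda A}(u)=F_A(u/\lambda)$, so $D(\lambda A)=\lambda D(A)$ and $U(\lambda A)=U(A)$. Hence (R4) holds if $\beta=0$. If $\beta>0$, the ranking of $\lambda S(2,1)$ and $\lambda S(1,2)$ is reversed as $\lambda$ passes $\beta$, so (R4) fails.
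\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:context}}}]
$(i)\Rightarrow(ii)$: Let $G(u):=\E\bigl(F_{B\wedge Z}(u)-F_{A\wedge Z}(u)\bigr)>0$. By Proposition \ref{P:additive}, $G(0)=\bigl(F_B(0)-F_A(0)\bigr)\E\bigl(F_Z(0)\bigr)$, so $U(A)>U(B)$. By (\ref{E:sandwich}), $0\leq L_{X\wedge Z}-L_Z\leq D(X)$ for $X\in\{A,B\}$. Fubini's theorem and bounded convergence therefore give
$$0<\int_0^\infty G=\lim_{u\to\infty}\E\bigl(L_{A\wedge Z}(u)-L_{B\wedge Z}(u)\bigr)=D(A)-D(B).$$

\medskip\noindent $(ii)\Rightarrow(i)$: By right-continuity, we can fix $b>0$ such that
$$\eta:=D(A)-D(B)-b>0\qquad\text{and}\qquad\gamma:=F_B(0)-F_A(b)>0.$$
For $R\geq8b$, put $\varepsilon:=b/R$ and $Z_R:=S\bigl(R,\log(R/b)\bigr)$. For $X\in\{A,B\}$, write $W_X(u,R)$ and $F_X(u,R)$ for the value and the accuracy of $X\wedge Z_R$. By (\ref{E:last}),
\begin{equation}\label{E:W}
W_X(u,R)=\sup_\sigma\Bigl(\E_\sigma\bigl(\max\{\varepsilon um,\,um-R\}\bigr)-C(\sigma)\Bigr).
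\end{equation}
This is continuous in $R$, so $F_X(u,R)$ is measurable in $R$. It suffices to find a positive integrable function $f$ on $[8b,\infty)$ such that
$$\Gamma(u):=\int_{8b}^\infty\bigl(F_B(u,R)-F_A(u,R)\bigr)f(R)\,dR>0\qquad\text{for all }u\geq0.$$
The context is then $Z_R$, with $R$ drawn from the density proportional to $f$.

\medskip\noindent\textsc{Step 1: Backgrounds that cost more than the stake.} If $u<R$, then (\ref{E:W}) gives $W_X(u,R)=V_X(\varepsilon u)$, and so $F_X(u,R)=\varepsilon F_X(\varepsilon u)$. Since $\varepsilon u<b$, we obtain
\begin{equation}\label{E:guess}
F_B(u,R)-F_A(u,R)\geq\gamma b/R\qquad\text{for }R>u.
\end{equation}

\medskip\noindent\textsc{Step 2: Optimality conditions.} In (\ref{E:W}), the agent follows a plan for $X$ and then either solves or skips the background. To each such policy attach the numbers
$$p:=\Pr(\text{skip}),\quad x:=\E\bigl((1-m)\mathbf{1}_{\text{solve}}\bigr),\quad y:=\E\bigl(m\mathbf{1}_{\text{skip}}\bigr),\quad k:=C(\sigma).$$
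Let $\mathcal{K}_X$ be the closure of the set of these vectors. It does not depend on $(u,R)$. The plan $\sigma$ has accuracy at least $1-p-x$ in task $X$, so $t(1-p-x)-k\leq V_X(t)$ for every $t\geq0$. Therefore, on $\mathcal{K}_X$,
\begin{equation}\label{E:feasible}
0\leq y\leq p\leq1,\qquad 0\leq x\leq 1,\qquad k\geq L_X(t)-t(p+x)\ \text{ for all }t\geq0.
\end{equation}
Moreover,
\begin{equation}\label{E:Wmax}
W_X(u,R)=\max_{\mathcal{K}_X}\bigl((u-R)(1-p)-ux+\varepsilon uy-k\bigr).
\end{equation}
The maximum is attained, because only $0\leq k\leq u$ is relevant. From now on, $(p,x,y,k)$ denotes a maximizer at $(u,R)$ with the largest slope in $u$. By the envelope fact,
\begin{equation}\label{E:error}
1-F_X(u,R)=p+x-\varepsilon y.
\end{equation}

Fix $u$, and let $\Lambda_X(R):=W_X(u,R)+R-u$. This function is locally Lipschitz. Wherever it is differentiable, its derivative can be computed in (\ref{E:Wmax}) with the maximizer held fixed. Recalling that $\varepsilon=b/R$, we get
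\begin{equation}\label{E:slope}
\Lambda_X'(R)=p-\frac{bu}{R^2}\,y\qquad\text{for almost every }R.
\end{equation}
The agent can always solve the background, and $um-R\leq(u-R)m$. Hence (\ref{E:W}) gives
\begin{equation}\label{E:bounds}
-L_X(u)\ \leq\ \Lambda_X(R)\ \leq\ V_X\bigl(\max\{u-R,\varepsilon u\}\bigr)-(u-R).
\end{equation}
The first inequality, together with (\ref{E:Wmax}), says that $(u-R)p+ux-\varepsilon uy+k\leq L_X(u)$. Combining this with (\ref{E:feasible}) yields
\begin{equation}\label{E:key}
(u-t)\,x+(u-R-\varepsilon u-t)\,p\ \leq\ L_X(u)-L_X(t)\qquad\text{for all }t\geq0.
\end{equation}

\medskip\noindent\textsc{Step 3: Backgrounds that cost less than the stake.} Let $u\geq\max\{4,16b,16b^2\}$, and put $\rho:=u-\sqrt u\geq u/2$. Below, $o(1)$ denotes a term that depends only on $A$, $B$, $b$ and $u$, and that vanishes as $u\to\infty$. For $R\in[u/2,u]$, we have $\varepsilon u\leq2b\leq\sqrt u/2$. So (\ref{E:bounds}) and $W_X\geq0$ imply
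\begin{equation}\label{E:ends}
\Lambda_X\geq-D(X),\qquad\Lambda_X(\rho)\leq-L_X(\sqrt u),\qquad0\leq\Lambda_X(u)\leq b.
\end{equation}

First consider $A$. For $R\leq u$, we have $bu/R^2\geq\varepsilon$. Then (\ref{E:error}) and (\ref{E:slope}) give $1-F_A(u,R)\geq\Lambda_A'(R)$ almost everywhere. By (\ref{E:ends}),
\begin{equation}\label{E:A}
\int_\rho^u\bigl(1-F_A(u,R)\bigr)dR\ \geq\ L_A(\sqrt u)=D(A)-o(1).
\end{equation}

Now consider $B$. On $[u/2,u]$, equation (\ref{E:slope}) gives $\Lambda_B'\geq(1-4b/u)p$. Thus, almost everywhere on this interval,
$$1-F_B(u,R)\leq\frac{\Lambda_B'(R)}{1-4b/u}+x.$$
For $R\in[\rho,u]$, inequality (\ref{E:key}) with $t=0$ gives $x\leq(D(B)+2b)/u$. Using (\ref{E:ends}), we obtain
\begin{equation}\label{E:B1}
\int_\rho^u\bigl(1-F_B(u,R)\bigr)dR\ \leq\ \frac{D(B)+b}{1-4b/u}+\frac{D(B)+2b}{\sqrt u}=D(B)+b+o(1).
\end{equation}
For $R\in[u/2,\rho]$, take $t=\sqrt u/2$ in (\ref{E:key}). The coefficient of $p$ is then nonnegative, so $x\leq(2/u)\bigl(D(B)-L_B(\sqrt u/2)\bigr)$. Using (\ref{E:ends}) again,
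\begin{equation}\label{E:B2}
\int_{u/2}^\rho\bigl(1-F_B(u,R)\bigr)dR\ \leq\ \frac{D(B)-L_B(\sqrt u)}{1-4b/u}+D(B)-L_B(\sqrt u/2)=o(1).
\end{equation}
For $R\in[8b,u/2]$, take $t=u/4$ in (\ref{E:key}). Since $\varepsilon\leq1/8$, both coefficients on the left are at least $u/8$. The right side is at most $(3u/4)\bigl(1-F_B(u/4)\bigr)$. Therefore
\begin{equation}\label{E:B3}
1-F_B(u,R)\leq p+x\leq6\bigl(1-F_B(u/4)\bigr).
\end{equation}

\medskip\noindent\textsc{Step 4: The distribution of $R$.} Define
$$g(R):=\frac1{R^2}+\int_0^1s\bigl(1-F_B(Rs/4)\bigr)ds=\frac1{R^2}\Bigl(1+\int_0^Rt\bigl(1-F_B(t/4)\bigr)dt\Bigr).$$
The first expression shows that $g$ is positive and nonincreasing, and that $2g(R)\geq1-F_B(R/4)$. It also shows that $g$ is integrable on $[8b,\infty)$, since its second term integrates to $4D(B)$ over $(0,\infty)$. The second expression shows that $R^2g(R)$ is nondecreasing.

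For $M\geq8b$, let $f(R):=g(\max\{R,M\})$. Then $f$ is nonincreasing and $R^2f(R)$ is nondecreasing. Its total mass satisfies $\|f\|\leq Mg(M)+\int_M^\infty g$, which vanishes as $M\to\infty$.

\medskip\noindent\textsc{Step 5: Large stakes.} For $R\leq u$, we have $f(u)\leq f(R)\leq(u/R)^2f(u)$. The factor $(u/R)^2$ is at most $1+o(1)$ on $[\rho,u]$, and at most $4$ on $[u/2,\rho]$. By (\ref{E:B3}), the integral of $\bigl(1-F_B(u,R)\bigr)f(R)$ over $[8b,u/2]$ is at most
$$3u\bigl(1-F_B(u/4)\bigr)f(u)=o(1)f(u)\ \text{ if }u\leq M,\qquad\text{and}\qquad12\|f\|\,f(u)\ \text{ if }u>M.$$
By (\ref{E:guess}), the range $R>u$ contributes positively to $\Gamma(u)$. On $[8b,u]$, write $F_B-F_A=(1-F_A)-(1-F_B)$, and discard $1-F_A\geq0$ below $\rho$. Then (\ref{E:A})--(\ref{E:B2}) give
$$\Gamma(u)\geq f(u)\bigl(\eta-o(1)-12\|f\|\bigr).$$
The term $o(1)$ does not depend on $M$. So there are $u_1\geq8b$ and $M_1$ such that $\Gamma(u)>0$ whenever $u\geq u_1$ and $M\geq M_1$.

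\medskip\noindent\textsc{Step 6: Small stakes.} Let $u\leq u_1<M$. Bound the difference in accuracies below by $-1$ for $R\leq u_1$, and use (\ref{E:guess}) for $R>u_1$. This gives
$$\Gamma(u)\geq g(M)\bigl(\gamma b\log(M/u_1)-u_1\bigr).$$
For $M\geq M_1$ large enough, the right side is positive. For such $M$, we have $\Gamma(u)>0$ at every $u\geq0$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:noise}}}]
Let $A,B\in\mathcal{N}$. Their losses are $O(\log u)$, so (\ref{E:sandwich}) gives $L:=L_{A\wedge B}=L_A+L_B+o(1)$. Hence $L(\lambda u)-L(u)\to(\nu(A)+\nu(B))\log\lambda$ for every $\lambda>0$. By concavity of $L$, for $0<\lambda'<1<\lambda$,
$$\frac{L(\lambda u)-L(u)}{\lambda-1}\leq u\bigl(1-F_{A\wedge B}(u)\bigr)\leq\frac{L(u)-L(\lambda'u)}{1-\lambda'}.$$
Let $u\to\infty$, and then $\lambda,\lambda'\to1$. We find that $A\wedge B\in\mathcal{N}$ and $\nu(A\wedge B)=\nu(A)+\nu(B)$. Since $\nu$ respects $\succeq$, every $\alpha\nu+\beta U$ with $\alpha,\beta\geq0$ is an additive measure.

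Conversely, let $\Phi$ be an additive measure on $\mathcal{N}$. As in the proof of Theorem \ref{T:measures}, it is nonnegative and depends only on the curve. We first show that
\begin{equation}\label{E:strict}
\nu(A)>\nu(B)\ \text{ and }\ U(A)>U(B)\quad\Rightarrow\quad\Phi(A)\geq\Phi(B).
\end{equation}
By Lemma \ref{L:plain}(b), we may assume that $A$ and $B$ are plain. Choose $b>0$ with $F_A(b)<F_B(0)$. Since $\nu(A)>\nu(B)$, there is $d>0$ such that $F_A(u)\leq F_B(u)$ and $V_B(u)\geq V_A(u)+b$ for all $u\geq d$. Let $S:=S(d,h)$, where $\varepsilon:=e^{-h}$ is so small that $\varepsilon d\leq b(1-\varepsilon)F_A(0)$.

For $X\in\{A,B\}$, the function $V_X(u)-V_X(\varepsilon u)$ starts at zero and has slope between $(1-\varepsilon)F_X(0)$ and $1$. So it equals $d$ at a unique stake $\tau_X\geq d$, and $\varepsilon\tau_A\leq b$. By (\ref{E:aon}), $F_{X\wedge S}(u)$ equals $\varepsilon F_X(\varepsilon u)$ for $u<\tau_X$, and $F_X(u)$ for $u\geq\tau_X$. We have $\tau_B\leq\tau_A$, because
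$$V_B(\tau_A)-V_B(\varepsilon\tau_A)\geq V_B(\tau_A)-b\geq V_A(\tau_A)\geq d.$$
For $u<\tau_A$, it follows that $F_{A\wedge S}(u)\leq\varepsilon F_A(b)<\varepsilon F_B(0)\leq F_{B\wedge S}(u)$. For $u\geq\tau_A$, we have $F_{A\wedge S}(u)=F_A(u)\leq F_B(u)=F_{B\wedge S}(u)$. Thus $A\wedge S\succeq B\wedge S$, and additivity gives (\ref{E:strict}).

Every pair $(\nu,U)\in(0,\infty)^2$ is attained, namely by a plain question with curve $\max\{e^{-U},1-\nu/u\}$. Fix one such question $Q$. If $\nu(A)\geq\nu(B)$ and $U(A)\geq U(B)$, then (\ref{E:strict}) applies to $A^n\wedge Q$ and $B^n$. Dividing by $n$ and letting $n\to\infty$ gives $\Phi(A)\geq\Phi(B)$. So $\Phi$ is a function of $(\nu,U)$. This function is nonnegative and additive on $(0,\infty)^2$, and hence equals $\alpha\nu+\beta U$ there, with $\alpha,\beta\geq0$. The identity $\Phi(A)=\Phi(A\wedge Q)-\Phi(Q)$ extends the formula to all of $\mathcal{N}$.
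\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:effort}}}]
We have $H_A(u)=L_A(u)-u\bigl(1-F_A(u)\bigr)$. The first term converges to $D(A)$, and the second to $\nu(A)=0$. If $A\succ B$, then $D(A)>D(B)$ by right-continuity, which gives the last claim.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:long}}}]
Fix $t>0$, and put $\ell(z):=t-V_A^z(t)\in[0,t(1-m(z))]$. A signal of cost $k$ at node $z$ satisfies $\E(\ell(z'))\geq\ell(z)-k$, and therefore
$$\operatorname{Var}(\ell(z'))\leq\E\bigl(\ell(z')^2\bigr)-\ell(z)^2+2tk.$$
Let $u:=nL_A(t)$, and take a plan for $A^n$ with nonnegative payoff at this stake. Its expected cost is at most $u\leq nt$. Let $\tilde C$ be its realized cost, and let $Y$ be the sum of $\ell$ over the $n$ final nodes. Let $M$ be the sum of the increments $\ell(z')-\E(\ell(z'))$ over all signals acquired. These are martingale differences, so summing the variance bound gives $\E(M^2)\leq nt^2+2t\,\E(\tilde C)\leq3nt^2$.

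Summing the bound on $\E(\ell(z'))$ gives $Y-u\geq M-\tilde C$. Also, the final probability of passing satisfies $m=\prod_im_i\leq\exp\bigl(-\sum_i(1-m_i)\bigr)\leq e^{-Y/t}$. Hence
$$\E(um-\tilde C)\leq\E\bigl(m(u-\tilde C)\bigr)\leq\E\bigl(Ye^{-Y/t}\bigr)+\E|M|\leq t\bigl(1+\sqrt{3n}\bigr).$$
Values are nondecreasing with slope at most $1$, so $V_{A^n}(nr)/n\leq(r-L_A(t))^++O(n^{-1/2})$. On the other hand, $V_{A^n}(nr)/n\geq(r-D(A))^+$ by Proposition \ref{P:additive}. Letting $n\to\infty$ and then $t\to\infty$ shows that the convex functions $r\mapsto V_{A^n}(nr)/n$ converge pointwise to $(r-D(A))^+$. Their right derivatives $F_{A^n}(nr)$ therefore converge to the derivative of the limit at every $r>0$ other than $D(A)$.
\end{proof}

\end{document}
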